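# A SHARP CONVERGENCE CRITERION FOR TRUNCATED FLEXIBLE KRYLOV SUBSPACE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated methods such as DQGMRES and its flexible version orthogonalize each new basis vector against the last $\ell$ vectors only. We determine, in exact arithmetic and for sufficiently large $\ell$, when their convergence is guaranteed by an inner tolerance together with a neighborhood of a convex set containing the field of values. If an explicit inequality holds, convergence is geometric. If it fails, some systems stagnate permanently. The criterion is not that of full GMRES, however long the window. With a fixed preconditioner, the threshold for $\|I-A\|$ tends to $0.633\ldots$ as $\ell\to\infty$, and not to $1$. For small perturbations of symmetric positive definite matrices and long windows, the threshold for the condition number is $(5\pi+3\sqrt3)/(3\sqrt3-\pi)=10.17\ldots$. It also follows that a truncated method with inner GMRES($m$) can stagnate although every inner solve reduces its residual by a fixed factor.

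**Key words.** flexible Krylov methods, truncation, DQGMRES, incomplete orthogonalization, field of values

**AMS subject classifications.** 65F10, 15A60

## 1. Introduction

We are concerned with Krylov subspace methods for a nonsingular linear system

$$Ax=b \tag{1.1}$$

when only a limited number of vectors can be stored. One can restart, or one can truncate, that is, orthogonalize against the last $\ell$ basis vectors only. Truncation gives IOM [9] and DQGMRES [12]. If the preconditioner may change at each step, as in FGMRES [10], one obtains flexible truncated GMRES, which we denote by FTGMRES($\ell$).

Simoncini and Szyld [13] studied flexible methods whose preconditioner is itself a Krylov method, and found the truncated versions very effective. They argued, from the growth of the subspace spanned by the inner bases, that these methods converge whenever the inner iteration does not stagnate. They also asked which outer vectors should be kept. Growth of that subspace does not settle the matter, however. A truncated method minimizes a quasi-residual, and its outer vectors may become linearly dependent.

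Restarted GMRES converges whenever the field of values $\mathcal F(A)$ excludes the origin; see [1], [11]. For truncated methods, the classical estimates involve the condition number or the loss of orthogonality of the computed basis [7], [11], [12], which are not known in advance. For untruncated FGMRES, Güttel and Nyman identified the threshold $1/2$ for the inner residuals [3] and gave a bound of Elman type [4]. We are not aware of a sharp a priori criterion for truncated methods, even with a fixed preconditioner.

In this paper we give such a criterion for long windows. Let $\Omega$ be a compact convex set with $0\notin\Omega$, and let $\varepsilon\ge0$ be the inner tolerance. In section 2 we define explicit enlargements $\Omega_t$ of $\Omega$. The criterion is

$$\operatorname{dist}(0,\Omega_t)>\frac{\varepsilon}{t\sqrt{1-t^2}}\qquad\text{for some }t\in(0,1). \tag{1.2}$$

If (1.2) holds, FTGMRES($\ell$) converges with factor at most $t$ for all large $\ell$ and all preconditioned matrices whose field of values lies in a neighborhood of $\Omega$; see section 3. If it fails, then for every neighborhood of $\Omega$, and all $\ell$ large enough depending on that neighborhood, there is a system on which the method stagnates permanently; see sections 4–6.

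The reason for the second statement is that truncation can make a block of the projected matrix equal to the *Hessenberg part* of a nearly arbitrary matrix. Deleting the entries below the subdiagonal can move an eigenvalue far outside the field of values.

In section 7 we evaluate (1.2) for disks and intervals and compare with restarted methods. In particular, we show that the convergence statement of [13] does not hold for truncated methods, for any inner length.

Exact arithmetic is assumed, and all norms are Euclidean or spectral. The negative results concern the worst case. The examples are specially constructed, and they stagnate at a small residual level.

## 2. General setup

Let $r_0=b-Ax_0$, $\beta=\|r_0\|$, and $w_1=r_0/\beta$. At step $k$ an inner solver produces a vector $z_k$, and one computes

$$h_{k+1,k}w_{k+1}=Az_k-\sum_{k-\ell<i\le k}h_{ik}w_i,\qquad h_{ik}=w_i^*Az_k,\qquad \|w_{k+1}\|=1. \tag{2.1}$$

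Indices below $1$ are omitted. The argument of $h_{k+1,k}$ does not affect the iterates, and we leave it free. Any $\ell+1$ consecutive vectors $w_i$ are orthonormal. If $h_{k+1,k}=0$, the process *breaks down*; we then set $w_{k+1}=0$ and stop.

In matrix form, $AZ_k=W_{k+1}T_k$, where $T_k$ is $(k+1)\times k$ and upper Hessenberg. Let $H_k$ denote its first $k$ rows. FTGMRES($\ell$) takes $x_k=x_0+Z_ku_k$, where $u_k$ minimizes $\|\beta e_1-T_ku\|$. Thus

$$r_k=W_{k+1}(\beta e_1-T_ku_k). \tag{2.2}$$

We describe the inner solver by

$$Az_k=Bw_k+d_k,\qquad \|d_k\|\le\varepsilon, \tag{2.3}$$

where $B=AP^{-1}$ for a fixed reference preconditioner $P$. The case $\varepsilon=0$ is DQGMRES($\ell$). The case $B=I$ describes an inner iteration for $Az=w_k$ with residual at most $\varepsilon$.

Write $\langle\cdot\rangle$ for the mean over $\theta\in[0,2\pi]$. For $0<t<1$ define

$$G_t(\theta)=\sum_{j\ge-1}t^je^{\mathrm ij\theta}=\frac1{te^{\mathrm i\theta}(1-te^{\mathrm i\theta})},$$

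$$\Omega_t=\{\langle G_ta\rangle:\ a\text{ is measurable with values in }\Omega\},$$

$$\gamma(t)=\operatorname{dist}(0,\Omega_t)-\frac{\varepsilon}{t\sqrt{1-t^2}}.$$

The set $\Omega_t$ is convex, and it contains $\Omega$ because $\langle G_t\rangle=1$. Condition (1.2) says that $\gamma(t)>0$ for some $t$.

Our examples will be close to $\Omega$ in a stronger sense than through the field of values. Let $\nu(B)$ be the distance from $B$ to the set of matrices $\sum\lambda_iQ_i$, where $\lambda_i\in\Omega$ and the $Q_i$ are positive semidefinite with sum $I$. Directly from the definition,

$$\nu\Big(\sum V_i^*B_iV_i\Big)\le\max_i\nu(B_i)\qquad\text{if }\sum V_i^*V_i=I, \tag{2.4}$$

and the same holds for integrals of continuous families. This covers compressions, direct sums, convex combinations, and passing to the diagonal part.

If $\nu(B)\le\delta$, then $\mathcal F(B)$ lies within $\delta$ of $\Omega$. If moreover $\Omega$ is the disk $|\lambda-1|\le\rho$, then $\|I-B\|\le\rho+\delta$. If $\Omega$ is a real interval, then $B$ is within $\delta$ of a Hermitian matrix with spectrum in $\Omega$.

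In the constructions, $\mathbb F=\mathbb R$ if $\Omega$ is symmetric about the real axis, and $\mathbb F=\mathbb C$ otherwise.

## 3. Convergence of the truncated methods

The matrix $H_k$ is not a compression of $B$. After a diagonal scaling, however, its field of values can be located using only the local orthogonality of the basis.

**THEOREM 3.1.** *Assume that $\gamma(t)>0$ for some $t\in(0,1)$. There are $\delta>0$, $\ell_0$, and $c_0$, depending only on $\Omega$, $\varepsilon$, and $t$, with the following property. If $\ell\ge\ell_0$, (2.3) holds, and $\mathcal F(B)$ lies within $\delta$ of $\Omega$, then every $H_k$ is nonsingular and*

$$\|r_k\|\le c_0\sqrt{k+1}\;t^k\,\|r_0\|.$$

*Breakdown can occur only at the exact solution.*

*Proof.* Let $\widehat H=(t^{j-i}h_{ij})_{i,j\le k}$, which is diagonally similar to $H_k$. For $-1\le j-i<\ell$ we have $h_{ij}=w_i^*Bw_j+w_i^*d_j$, and the other entries vanish. Split $\widehat H=\widehat B+\widehat D$ accordingly, and let $u\in\mathbb C^k$ be a unit vector.

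By the Cauchy–Schwarz and Bessel inequalities,

$$\|u^*\widehat D\|^2\le\varepsilon^2\sum_j\sum_{i\le j+1}t^{2(j-i)}|u_i|^2\le\frac{\varepsilon^2}{t^2(1-t^2)}. \tag{3.1}$$

For $\widehat B$, put $x(\theta)=\sum_ju_je^{-\mathrm ij\theta}w_j$ and $G_{t,\ell}=\sum_{j=-1}^{\ell-1}t^je^{\mathrm ij\theta}$. Comparing Fourier coefficients gives

$$u^*\widehat Bu=\langle G_{t,\ell}\;x^*Bx\rangle.$$

The function $\phi=\|x\|^2$ has mean $1$, and its Fourier coefficients with $1\le|j|\le\ell$ vanish. Hence $\langle\phi Q\rangle=\langle Q\rangle$ for every trigonometric polynomial $Q$ of degree at most $\ell$.

By convexity there is $\zeta$ with $|\zeta|=1$ such that $\operatorname{Re}(\zeta\omega)\ge\operatorname{dist}(0,\Omega_t)$ for all $\omega\in\Omega_t$. The function

$$F(\theta)=\min_{\lambda\in\Omega}\operatorname{Re}\big(\zeta G_t(\theta)\lambda\big)$$

is continuous. Approximating a minimizing $\lambda$ by step functions shows that $\langle F\rangle\ge\operatorname{dist}(0,\Omega_t)$. Let $E_\ell$ be the error of best uniform approximation of $F$ by trigonometric polynomials of degree $\ell$. Then $E_\ell\to0$ and $\langle\phi F\rangle\ge\langle F\rangle-2E_\ell$.

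Now $x^*Bx\in\phi\,\mathcal F(B)$. With $R=\max_{\lambda\in\Omega}|\lambda|$, we obtain

$$\operatorname{Re}(\zeta u^*\widehat Hu)\ge\gamma(t)-2E_\ell-\frac{\delta}{t(1-t)}-\frac{(R+\delta)t^\ell}{1-t}.$$

The right-hand side is at least $\gamma(t)/2$ for small $\delta$ and large $\ell$. Therefore $\|\widehat H^{-1}\|\le2/\gamma(t)$, and

$$|e_k^TH_k^{-1}e_1|\le2t^{k-1}/\gamma(t).$$

Using $\beta H_k^{-1}e_1$ as a trial vector gives

$$\|\beta e_1-T_ku_k\|\le2\beta\,|h_{k+1,k}|\,t^{k-1}/\gamma(t).$$

Finally, $|h_{k+1,k}|\le\|B\|+\varepsilon\le2(R+\delta)+\varepsilon$ and $\|W_{k+1}\|\le\sqrt{k+1}$. ∎

*Remark 3.2.* The theorem remains true if the method also retains older vectors, chosen by any rule, provided discarded vectors are not brought back. The retained vectors are then orthonormal. As in (3.1), the additional entries change $\widehat H$ by at most $(\|B\|+\varepsilon)t^\ell/\sqrt{1-t^2}$. Thus the most recent vectors are the only ones this guarantee needs.

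## 4. Singular Hessenberg parts

We turn to the converse. For a square matrix $M=(m_{ij})$, let $\operatorname{Hess}(M)$ be obtained by setting the entries below the subdiagonal to zero. We first show that failure of (1.2) produces a singular Hessenberg part. We use Toeplitz matrices with slowly varying symbols; cf. [14].

**LEMMA 4.1.** *Assume that $\gamma(t)\le0$ for all $t\in(0,1)$, and let $\delta>0$. There are $p\ge2$, a matrix $M\in\mathbb F^{p\times p}$ with $\nu(M)<\delta$, an upper Hessenberg $E\in\mathbb F^{p\times p}$ whose columns have norm at most $\varepsilon$, and a vector $y$ with positive entries, such that*

$$y^T(\operatorname{Hess}(M)+E)=0.$$

*Proof.* Consider pairs consisting of a trigonometric polynomial $a(\theta)=\sum a_je^{-\mathrm ij\theta}$ and a finitely supported sequence $(b_j)_{j\ge-1}$. Call a pair *suitable* for $t>0$ if

$$\max_\theta\operatorname{dist}(a(\theta),\Omega)<\frac\delta3,\qquad\sum|b_j|^2\le\varepsilon^2,\qquad\Big|\sum_{j\ge-1}(a_j+b_j)t^j\Big|<\frac\delta3.$$

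These conditions are convex in the pair and open in $t$. If $\mathbb F=\mathbb R$, they are preserved by taking real parts of all coefficients.

A suitable pair exists for each $t<1$. Indeed, take a function $a$ that nearly attains $\operatorname{dist}(0,\Omega_t)$, and replace it by a Fejér mean of high degree, whose values still lie in $\Omega$. The sequence $(t^j)_{j\ge-1}$ has norm $1/(t\sqrt{1-t^2})$. Since $\gamma(t)\le0$, a multiple of a long initial part of it serves as $(b_j)$.

For $t\ge1$, fix $\lambda\in\Omega\cap\mathbb F$. The polynomials $S_J=\sum_{0<|j|\le J}e^{-\mathrm ij\theta}/j$ are uniformly bounded, whereas

$$\sigma_J=-t^{-1}+\sum_{j=1}^Jt^j/j\longrightarrow\infty.$$

Hence $a=\lambda(1-S_J/\sigma_J)$, with all $b_j=0$, is suitable for large $J$.

Also, with all $b_j=0$, the polynomial $\lambda(1-t_0e^{\mathrm i\theta})$ is suitable for a small $t_0$, and $\lambda(1-e^{-\mathrm i\theta}/t_1)$ is suitable for a large $t_1$. A partition of unity now gives a continuous family of suitable pairs on $[t_0,t_1]$. It has uniformly bounded support in $j$, and it equals these two special pairs near the respective endpoints.

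Let $s_1,\dots,s_p$ be equally spaced from $t_0$ to $t_1$, and set

$$m_{ik}=a_{k-i}(s_k),\qquad E_{ik}=b_{k-i}(s_k),\qquad y_1=1,\quad y_{k+1}=y_k/s_k.$$

As $p\to\infty$, we have $y_i/y_k=s_k^{k-i}+o(1)$ uniformly in the band. By the choice of the endpoint pairs, no nonzero coefficient falls in a row outside $1,\dots,p$. Thus the $k$th entry of $y^T(\operatorname{Hess}(M)+E)$ has modulus at most $(\delta/3+o(1))y_k$. A diagonal change of $M$ of norm at most $\delta/3+o(1)$ makes all these entries zero.

It remains to show that $\nu(M)\le\delta/3+o(1)$ before this change. A Toeplitz matrix $(a_{k-i})$ equals $\langle a\psi\psi^*\rangle$, where $\psi=(e^{-\mathrm ij\theta})_j$. By (2.4), its value of $\nu$ is at most $\delta/3$.

Let $\Pi$ run over the coordinate projectors associated with all integer intervals of length $L$, intersected with $\{1,\dots,p\}$. Then $L^{-1}\sum\Pi=I$, and $L^{-1}\sum\Pi M\Pi=M+O(1/L)$ because $M$ is banded. For fixed $L$, each of these principal submatrices is within $o(1)$ of a Toeplitz matrix as above. Apply (2.4), and let first $p$ and then $L$ tend to infinity. ∎

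We shall need a form of this lemma that is stable under perturbation.

**LEMMA 4.2.** *Under the hypothesis of Lemma 4.1, there are $M$ and $E$ with the same bounds such that:*

(a) *the diagonal entries of $M$ are distinct, and the subdiagonal entries of $M$ and $M+E$ are nonzero;*

(b) *no diagonal entry of $M$ is an eigenvalue of a trailing principal submatrix of $\operatorname{Hess}(M)$ of order $2,\dots,p$;*

(c) *$\operatorname{Hess}(M)+E$ has a simple eigenvalue $\sigma_0\in\mathbb F$, with $|\sigma_0|<\delta$, whose left eigenvector has a nonzero last entry, and $\sigma_0$ is not an eigenvalue of a proper trailing principal submatrix of $\operatorname{Hess}(M)$.*

*These properties persist under small perturbations of $M$ over $\mathbb F$.*

*Proof.* Perturb the subdiagonal of $M$ so that $\operatorname{Hess}(M)+E$ is unreduced, and compensate on the diagonal so that $y$ remains a left null vector.

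The last column of an unreduced Hessenberg matrix determines its monic characteristic polynomial through an affine bijection. A small change of that column therefore makes $0$ a simple root. The left null vector is still $y$, since it is determined by the other columns.

A small change of $m_{1p}$ alters only the constant term of the characteristic polynomial. It moves this root and leaves the proper trailing submatrices fixed. This gives (c), which is an open condition.

Conditions (a) and (b) exclude the zero sets of finitely many nonzero polynomials in the entries of $M$. To see that those in (b) are nonzero, take a zero diagonal and let the trailing submatrix be a cyclic shift. ∎

## 5. The bases produced by truncation

In this section we make $\operatorname{Hess}(M)$ appear, approximately, as a diagonal block of $H_k$. We first allow the process to pause after a breakdown and resume with a vector of our choice. We then remove this freedom.

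Let $C$ be a matrix acting on a space $\mathcal M$. A *pattern* for $C$ and $\ell$ is a sequence $v_1,\dots,v_K$ of unit vectors of $\mathcal M$ and *blanks*, beginning with a blank and ending with a vector, such that:

**(P1)** two vectors whose indices differ by at most $\ell$ are orthogonal;

**(P2)** if $v_j$ is a vector, then $Cv_j=\sum h_{ij}v_i$, the sum being over the vectors with $j-\ell<i\le j+1$, and $h_{j+1,j}\ne0$ if $v_{j+1}$ is a vector.

A *segment* is a maximal string of consecutive vectors. Its *block* is the Hessenberg matrix $(h_{ij})$ with $i$ and $j$ in the segment. The segment is *plain* if its block is the compression of $C$ to its span. It is *full* if, for each of its indices $j$, the vectors with $j-\ell<i\le j+1$ span $\mathcal M$.

The next lemma uses the fact that a nilpotent matrix can be close to a Hermitian matrix with spectrum in $[0,1]$ and norm one; cf. [5], [6], [8]. We construct the matrix we need explicitly.

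**LEMMA 5.1.** *Let $M\in\mathbb F^{p\times p}$, $p\ge2$, have distinct diagonal entries and nonzero subdiagonal entries, and let $\delta,\omega>0$. There are matrices $C$ and $\widetilde M$ over $\mathbb F$, with $\nu(C)\le\nu(M)+\delta$ and $\|\widetilde M-M\|<\omega$, such that for every sufficiently large $\ell$ there is a pattern with the following properties.*

(a) *It has $p-1$ full segments whose blocks are the trailing principal submatrices of $\operatorname{Hess}(\widetilde M)$ of orders $2,\dots,p$. The one of order $p$ ends the pattern.*

(b) *Every other segment is plain, and its block is within $\omega$ of $m_{ii}I$ for some $i$.*

*Proof. Step 1: the matrix $C$.* For $0<\alpha<1$ write

$$\tau(z)=1-(1-z)^\alpha=\sum_{j\ge1}\tau_jz^j.$$

The $\tau_j$ are positive and sum to $1$. On the unit circle, the values of $\tau$ lie within $O(\alpha)$ of $[0,1]$. Let $N=(\tau_{k-i})$ be the strictly upper triangular Toeplitz matrix of order $q$. With $\Delta$ the diagonal part of $M$, set

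$$C=\Delta\otimes I+(M-\Delta)\otimes N\qquad\text{on }\mathcal M=\mathbb F^p\otimes\mathbb F^q.$$

Then $C=\langle(\Delta+\tau(e^{-\mathrm i\theta})(M-\Delta))\otimes\psi\psi^*\rangle$, with $\psi$ as in the proof of Lemma 4.1. By (2.4), we have $\nu(\Delta+s(M-\Delta))\le\nu(M)$ for $0\le s\le1$. We can therefore fix $\alpha$ so that $\nu(C)\le\nu(M)+\delta$ for all $q$. Also, $\|C\|$ is bounded independently of $q$.

We need three further properties.

- The matrix $C$ is upper triangular in the basis $e_j\otimes e_a$, ordered by increasing $a$.
- Its compression to $e_j\otimes\mathbb F^q$ is $m_{jj}I$.
- If $f=q^{-1/2}(1,\dots,1)^T$, then $Nf=f+o(1)$ and $N^Tf=f+o(1)$ as $q\to\infty$, because the tails of $\sum\tau_j$ tend to zero.

Thus $x_j=e_j\otimes f$ satisfies

$$Cx_j=\sum_im_{ij}x_i+o(1),\qquad C^*x_j=\sum_i\overline{m}_{ji}x_i+o(1). \tag{5.1}$$

*Step 2: three operations.* We build the pattern in rounds of length $\ell+1$, with vectors only in positions $2,\dots,\ell$. The vectors in a round will be orthonormal. For a vector $v$ in position $a$, condition (P1) then asks that $v$ be orthogonal to the vectors in positions greater than $a$ of the previous round. The vectors *available* for $Cv$ in (P2) are those in positions at most $a+1$ of the current round and at least $a+2$ of the previous round.

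Each round repeats the previous one, except for one of the following operations.

*Insertion.* Suppose that the vectors of the round span an invariant subspace, and that the span stays invariant when an orthogonal unit vector $v$ is added. Put $v$ in a free position with blank neighbors. All the old vectors are available at every position, so (P1) and (P2) hold.

*Change of basis.* Suppose that the round contains a basis of $\mathcal M$. Remove a group of consecutive segments, with span $\mathcal S$. Take an orthonormal basis of $\mathcal S$ in which the compression of $C$ is upper Hessenberg. Place it after the old positions of the group and before the next segment. Separate it from that segment by blanks, and put blanks between its vectors exactly where the subdiagonal vanishes.

For a vector before the group, the old basis of $\mathcal S$ is available. For a vector after the group, the new basis is available. A new vector is orthogonal to all later vectors of the previous round, since these lie in $\mathcal S^\perp$. A basis of $\mathcal S^\perp$ is available to it, and the component of its image in $\mathcal S$ is covered by the Hessenberg form. Hence (P1) and (P2) hold, and the new segments are plain.

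*Joining.* Suppose that the round contains a basis of $\mathcal M$. Let a single vector $v$ form a segment, and let the next segment begin with $v'$, where $(v')^*Cv\ne0$. Move $v$ to the position immediately before $v'$. The whole basis remains available at each vector, so (P1) and (P2) hold, and the joined segment is full.

Any finite list of insertions and changes of basis can be accommodated when $\ell$ is large. Give the segments rational positions in the required order, and multiply all positions by a sufficiently large integer. Subsequent joinings need no additional room.

*Step 3: the pattern.* Starting from an empty round, insert the vectors $e_j\otimes e_a$ one at a time, by increasing $a$. Choose their positions in the round so that they are grouped by increasing $j$.

The compression to the $j$th group is scalar. A change of basis therefore replaces that group by a basis of $\mathcal Y_j=e_j\otimes f^\perp$, followed by $x_j$. The order is now

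$$\mathcal Y_1,\ x_1,\ \mathcal Y_2,\ x_2,\ \dots,\ \mathcal Y_p,\ x_p.$$

Next, interchange an adjacent pair $x_i,\mathcal Y_j$ with $i<j$, as follows. By (5.1), the compression of $C$ to their sum is $m_{ii}\oplus m_{jj}I+o(1)$. Since $m_{ii}\ne m_{jj}$, its spectral subspace $\mathcal Y_j'$ for the eigenvalues near $m_{jj}$ makes an angle $o(1)$ with $\mathcal Y_j$. This follows from the Riesz projector formula, with bounds independent of the dimension. The subspace is real if $C$ is real.

Take a Hessenberg basis of $\mathcal Y_j'$, followed by its unit normal $x_i'=x_i+o(1)$ in the sum. This is an admissible change of basis, and $x_i'$ forms a segment by itself. Since $\|C\|$ is bounded, all the estimates remain valid for the new vectors and subspaces.

After $p(p-1)/2$ interchanges, the round ends with $p$ single vectors $\widetilde x_j=x_j+o(1)$. Put $\widetilde M=(\widetilde x_i^*C\widetilde x_j)=M+o(1)$. Now join $\widetilde x_{p-1},\dots,\widetilde x_1$, in this order, to the last segment, and end the pattern at its last vector. For large $q$, both (a) and (b) hold. ∎

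We now turn a pattern into an actual run of (2.1). Append blanks to it, up to a length $K'\ge K+\ell$. Replace all blanks by orthonormal vectors orthogonal to $\mathcal M$; we continue to call them blanks.

Fix $c\in\mathbb F$ and $\eta>0$. For parameters $\xi=(\xi_{K+1},\dots,\xi_{K+\ell-1})\in\mathbb F^{\ell-1}$ with $\|\xi\|\le\eta$, extend $C$ to a matrix $B_0(\xi)$ by

$$B_0(\xi)v_j=cv_j+\eta v_{j+1}+\xi_jv_K\qquad\text{for each blank }v_j. \tag{5.2}$$

Here $v_{K'+1}=0$, and $\xi_j=0$ outside the stated range. The vectors $v_j$ satisfy the relations of the truncated Arnoldi process for $B_0(\xi)$, except that the subdiagonal coefficient vanishes at the end of each segment. We call this the *ideal run*.

**LEMMA 5.2.** *Suppose that each segment has been designated plain or full, and has the designated property. Suppose that no eigenvalue of a full block equals $c$ or an eigenvalue of a plain block. Then there is a continuous family $B(\xi)$ over $\mathbb F$, on a larger space, with*

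$$\nu(B(\xi))\le\max\{\nu(C),\nu(c)\}+3K'\eta,$$

*for which the truncated Arnoldi process started at $v_1$ produces $K'$ vectors without breakdown. Its vectors and coefficients can be made arbitrarily close to those of the ideal run, uniformly for $\|\xi\|\le\eta$.*

*Proof.* We remove the zero subdiagonal coefficients one at a time, starting with the last. Let $B$ be the current matrix, and let $v_a,\dots,v_k$ be the segment being treated. Let $\mathcal Z$ be the orthogonal complement of $\mathcal M$ and of the blanks preceding $v_a$. We maintain the following properties, which hold initially.

- The vectors $v_1,\dots,v_{k+1}$ are the original ones, and $B$ is unchanged on $\mathcal M$ and on the blanks preceding $v_a$.
- The space $\mathcal M\oplus\mathcal Z$ is invariant.
- The compression $B_{\mathcal Z}$ of $B$ to $\mathcal Z$ is independent of $\xi$. It is block triangular, and its diagonal blocks are $c$ and plain blocks.

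We shall choose $g$ orthogonal to $v_1,\dots,v_k$, and redefine $B$ on the blank $v_{a-1}$ by

$$Bv_{a-1}=cv_{a-1}+\eta(v_a+sg), \tag{5.3}$$

with $s>0$ small. The vectors before $v_a$ are unaffected, and the segment now starts in the direction $v_a+sg$.

*Plain segment.* Add new orthonormal vectors $g_a,\dots,g_k$ to the space. Let $B$ act on them by the block of the segment, and add $\eta v_{k+1}$ to $Bg_k$. Take $g=g_a$. The process then produces exactly the vectors

$$(v_j+sg_j)/\sqrt{1+s^2},\qquad a\le j\le k.$$

The remainder at step $k$ is $s\eta v_{k+1}/\sqrt{1+s^2}$, which is nonzero.

*Full segment.* For $g=g_a\in\mathcal Z$, define

$$h_{j+1,j}\,g_{j+1}=B_{\mathcal Z}g_j-\sum_{i=a}^jh_{ij}g_i,\qquad a\le j<k.$$

We claim that the $j$th vector becomes $v_j+sg_j+O(s^2)$, up to a scalar factor $1+O(s)$.

Assume this up to index $j<k$. We have $Bg_j-B_{\mathcal Z}g_j\in\mathcal M$. Since the segment is full, this vector is a combination of $v_{j+1}$ and of the original vectors in the window. Modulo the perturbed window, $B(v_j+sg_j)$ therefore equals

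$$(h_{j+1,j}+O(s))\,v_{j+1}+s\Big(B_{\mathcal Z}g_j-\sum_{i=a}^jh_{ij}g_i\Big)+O(s^2). \tag{5.4}$$

This vector is orthogonal to the perturbed window up to $O(s^2)$, which proves the claim.

At $j=k$ the original window spans $\mathcal M$, so the first term of (5.4) is absent. By the determinant recurrence for Hessenberg matrices, the remainder is

$$s\,\chi(B_{\mathcal Z})g\Big/\prod_{j=a}^{k-1}h_{j+1,j}+O(s^2),$$

where $\chi$ is the characteristic polynomial of the block. By hypothesis, $\chi(B_{\mathcal Z})$ is nonsingular. Since $v_{k+1}\in\mathcal Z$, we can choose $g$, independently of $\xi$, so that the remainder is $sv_{k+1}+O(s^2)$.

In both cases, the breakdown at step $k$ is removed, and the vectors up to index $k+1$ tend to the previous ones as $s\to0$. The later steps had no breakdown. Keeping the arguments of the nonzero subdiagonal coefficients fixed, these steps therefore depend continuously on the matrix and the window. All convergence is uniform on the compact set of parameters $\xi$.

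The new couplings lead only from earlier to later auxiliary vectors. Hence the three properties hold for the preceding segment, and the induction continues.

Take $s\|g\|\le1$ at each stage. The final matrix differs by at most $3K'\eta$ from a direct sum of $C$, $cI$, and compressions of $C$. The bound on $\nu$ follows from (2.4). ∎

## 6. Stagnation

We can now prove the converse of Theorem 3.1.

**THEOREM 6.1.** *Assume that $\gamma(t)\le0$ for all $t\in(0,1)$. For every $\delta>0$ there is $\ell_0$ with the following property. For each $\ell\ge\ell_0$, there are a nonsingular matrix $A$ over $\mathbb F$ with $\nu(A)\le\delta$, an initial residual, vectors $z_k$ satisfying (2.3) with $B=A$, and an index $K$, such that FTGMRES($\ell$) gives*

$$r_k=r_K\ne0$$

*at every step $k\ge K$ that it performs. One can arrange that no breakdown occurs before any prescribed step.*

*Proof.* It suffices to obtain $\nu(A)\le4\delta$, where $4\delta<\operatorname{dist}(0,\Omega)$. Such a matrix is nonsingular.

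Take $M$ and $E$ from Lemma 4.2, and put $c=m_{11}$. Apply Lemma 5.1 with $\omega$ so small that $\widetilde M$ also has the properties in Lemma 4.2 and the spectral hypothesis of Lemma 5.2 holds. The latter is possible by Lemma 4.2(b) and Lemma 5.1(b). Let $\sigma_0$ now denote the small simple eigenvalue of $\operatorname{Hess}(\widetilde M)+E$. Fix a sufficiently large $\ell$, any $K'\ge K+\ell$, and $\eta$ with $3K'\eta\le\delta$.

Consider the leading $K\times K$ coefficient matrix of the ideal run, with $E$ added to its last $p$ rows and columns. It is block upper triangular, with cuts at the ends of the segments. Each diagonal block consists of a string of blanks followed by a segment, and is itself block lower triangular. Its eigenvalues are thus $c$ and those of the segment block.

The eigenvalues of the plain blocks, and $c$, lie within $2\delta$ of $\Omega$, whereas $|\sigma_0|<\delta$. Together with Lemma 4.2(c), this shows that $\sigma_0$ is a simple eigenvalue of the whole matrix.

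Its left eigenvector $y^0$ is supported on the last segment and the blanks immediately before it. By Lemma 4.2(c), we may normalize it by $y^0_K=1$. The corresponding vectors $v_j$ are orthonormal, so

$$\sum_{j\le K}y^0_jv_j\ne0. \tag{6.1}$$

Now apply Lemma 5.2, and denote the actual vectors and coefficients by $w_j(\xi)$ and $h_{ij}(\xi)$. Add $E$ to the leading $K\times K$ matrix in the same way. If the approximation is close enough, the result is unreduced and has a simple eigenvalue $\sigma(\xi)\in\mathbb F$ with $|\sigma(\xi)|<\delta$. Its left eigenvector $y(\xi)$, normalized by $y_K=1$, is continuous in $\xi$ and uniformly close to $y^0$. In particular, $W_Ky\ne0$ by (6.1).

Define

$$\Psi_j(\xi)=\sum_{i\le K}\overline{y_i(\xi)}\,h_{ij}(\xi),\qquad K<j<K+\ell.$$

For the ideal run, (5.2) gives $\Psi(\xi)=\xi$. We may therefore assume that $\|\xi-\Psi(\xi)\|\le\eta$ whenever $\|\xi\|\le\eta$. By Brouwer's theorem, the map $\xi\mapsto\xi-\Psi(\xi)$ has a fixed point. At that point $\Psi(\xi)=0$.

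Fix this $\xi$, and set $A=B(\xi)-\sigma I$ and $r_0=v_1$. Then $\nu(A)\le4\delta$. Set $z_k=w_k+A^{-1}d_k$, where

$$[d_{K-p+1},\dots,d_K]=[w_{K-p+1},\dots,w_K]\,E,$$

and all other $d_k$ vanish. By local orthonormality, $\|d_k\|\le\varepsilon$. Neither the shift nor these errors change the vectors produced by (2.1). They only subtract $\sigma$ from the diagonal coefficients and add $E$ in the stated position.

For $k\ge K$, extend $y$ by zeros to a vector $\widehat y$ of length $k+1$. Then $\widehat y^*T_k=0$. For columns $j\le K$ this is the eigenvector equation, and for $K<j<K+\ell$ it is $\Psi_j=0$. For the remaining columns it follows from the band structure.

If there is no breakdown at step $k$, then $T_k$ has rank $k$. The least squares residual is then the projection of $\beta e_1$ onto $\widehat y$, and (2.2) gives

$$r_k=\frac{\beta\,\overline y_1}{\|y\|^2}\,W_Ky. \tag{6.2}$$

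If there is a breakdown at step $k$, then $H_k$ is unreduced and singular. It has rank $k-1$, and the same formula holds.

A left eigenvector of an unreduced upper Hessenberg matrix has a nonzero first entry. Hence (6.2) is nonzero, and it is independent of $k$. The last assertion follows by taking $K'$ large. ∎

When $\varepsilon=0$, all the $d_k$ vanish, and the example is one for DQGMRES($\ell$) without preconditioning. It is also one for IOM, whose iterate does not exist for any $k\ge K$, because $H_k$ is singular.

## 7. Comparison with restarted methods

For $\Omega=\{1\}$ we have $\Omega_t=\{1\}$, and (1.2) becomes $\varepsilon<1/2$. This is the threshold found in [3] for untruncated FGMRES. The effect of truncation appears when $\Omega$ is larger than a point.

If $\|I-A\|\le\rho<1$, then full GMRES and every restarted version converge with factor at most $\rho$. Let $\mathbf K(t)$ be the complete elliptic integral of the first kind with modulus $t$, and put

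$$\rho_*=\max_{0<t<1}\frac{\pi t}{2\mathbf K(t)}\approx0.633.$$

**COROLLARY 7.1.** *If $\rho<\rho_*$, then for all sufficiently large $\ell$, DQGMRES($\ell$) converges geometrically for every system with $\|I-A\|\le\rho$. If $\rho>\rho_*$, then for every sufficiently large $\ell$ it stagnates permanently for some real system with $\|I-A\|\le\rho$.*

*Proof.* If $\Omega$ is the disk with center $1$ and radius $\rho$, then $\Omega_t$ is the disk with center $1$ and radius

$$\rho\langle|G_t|\rangle=\frac{2\rho\,\mathbf K(t)}{\pi t}.$$

The first assertion follows from Theorem 3.1. For the second, apply Theorem 6.1 to the disk of radius $\rho_*$, with $\delta=\rho-\rho_*$. ∎

For Hermitian matrices and $\ell\ge2$, DQGMRES($\ell$) coincides with full GMRES. The next result shows how far the resulting convergence guarantee survives a perturbation. Put

$$\kappa_*=\frac{5\pi+3\sqrt3}{3\sqrt3-\pi}\approx10.17.$$

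**COROLLARY 7.2.** *If $1\le\kappa<\kappa_*$, there are $\delta>0$ and $\ell_0$ such that DQGMRES($\ell$), $\ell\ge\ell_0$, converges geometrically whenever $A$ is within $\delta$ of a Hermitian matrix with spectrum in $[1,\kappa]$.*

*If $\kappa\ge\kappa_*$, then for every $\delta>0$ and every $\ell\ge\ell_0(\delta)$, it stagnates permanently for some real system whose matrix is within $\delta$ of such a Hermitian matrix.*

*Proof.* For $\Omega=[1,\kappa]$, the convex set $\Omega_t$ is symmetric about the real axis and contains $\Omega$. It is therefore at positive distance from the origin exactly when

$$(\kappa-1)\langle|\operatorname{Re}G_t|\rangle<\kappa+1.$$

Write $t=\sin\varphi/\cos2\varphi$ with $0<\varphi<\pi/6$. The sign of $\operatorname{Re}G_t$ is that of $\cos\theta-t\cos2\theta$. On $[0,\pi]$ it is positive exactly for $\theta<\theta_0=\pi/2+\varphi$.

A primitive of $\operatorname{Re}G_t$ is $t^{-1}\sin\theta+\theta-\arg(1-te^{\mathrm i\theta})$, and $\arg(1-te^{\mathrm i\theta_0})=-\varphi$. Since $\langle\operatorname{Re}G_t\rangle=1$, we obtain

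$$\langle|\operatorname{Re}G_t|\rangle=\frac2\pi\big(\cot\varphi-\sin2\varphi+2\varphi\big).$$

The expression in parentheses has derivative $4\sin^2\varphi-1/\sin^2\varphi<0$. The infimum of the mean is thus $L=2/3+\sqrt3/\pi$, and it is not attained. Hence (1.2), with $\varepsilon=0$, holds exactly when $\kappa<(L+1)/(L-1)=\kappa_*$. Apply Theorems 3.1 and 6.1. ∎

Finally, we return to the inner-outer methods of [13], in which $z_k$ is computed by $m$ steps of GMRES from a zero initial guess.

**COROLLARY 7.3.** *Let $\rho_*<\rho<1$. For every sufficiently large $\ell$ and every $m\ge1$, there is a real nonsingular system with the following properties. Restarted GMRES($m$) reduces the residual norm by a factor of at most $\rho$ in each cycle. FTGMRES($\ell$) with inner GMRES($m$) has all its inner residual norms at most $\rho$, but it stagnates permanently.*

*Proof.* Let $B$ and $r$ be the matrix and initial residual of a stagnating system from Corollary 7.1. On $m$ copies of its space, define

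$$A(u_1,\dots,u_m)=(Bu_m,u_1,\dots,u_{m-1}),\qquad r_0=(r,0,\dots,0).$$

For a vector $w$ in the first copy, $Aw,\dots,A^{m-1}w$ lie in the other copies, and $A^mw=Bw$. Thus $m$ steps of GMRES give

$$Az=\alpha Bw,\qquad\alpha=\frac{w^TBw}{\|Bw\|^2}>0,\qquad\|w-Az\|\le\rho\|w\|.$$

This proves the assertions on the restarted method and on the inner residuals. The factors $\alpha$ only scale the columns of $T_k$. The outer residuals are therefore those of DQGMRES($\ell$) for $B$ and $r$. ∎

## 8. Conclusion

For long windows, condition (1.2) decides whether a neighborhood of a convex set and an inner tolerance guarantee the convergence of flexible truncated GMRES. When it holds, the most recent basis vectors suffice, and no assumption on the conditioning of the basis is needed. When it fails, lengthening the window does not restore the guarantee. In particular, neither positive definiteness nor a fixed reduction factor below one in the inner iteration is sufficient in general.

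We have not determined the exact threshold for each fixed short window. It also remains open whether the best factor $t$ in Theorem 3.1 is attained, and whether stagnation occurs on open sets of data throughout the range where (1.2) fails.
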